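\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{Mean Group Delay and the Minimax Distortion of Acoustic Feedback Cancellation with Gaussian Autoregressive Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An acoustic feedback path can be identified in closed loop when the forward path has enough delay or a high enough order. Neither condition says how much the loudspeaker signal must be distorted while the feedback path is being learned. In this paper, this distortion is determined up to constant factors, over all causal algorithms. The system has one channel, a fixed feedback path with $n$ taps and bounded gain, and a Gaussian autoregressive (AR) input with $L_A$ coefficients and bounded spectral range. The prescribed forward path is rational and stable, without zeros on the unit circle. For large $n$ and all $T\ge n^3$, the minimax squared distortion over $T$ samples is shown to be of order $n\log T+K\log(1+T/K^2)$, with constants independent of $n$ and $T$. Here $K=\min(\kappa_n,\sqrt T)$, and $\kappa_n$ is the condition number of the correlation matrix of the two-channel adaptive feedback canceller (2ch-AFC). Additionally, $\kappa_n$ is shown to stay bounded if the mean group delay of the forward path is at least $L_A$ samples, and to grow at least exponentially in $n$ otherwise. Below this threshold, whatever the order of the forward path, every algorithm has a worst-case distortion of order at least $\sqrt T$ over exponentially long horizons.
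\end{abstract}

\begin{IEEEkeywords}
Acoustic feedback cancellation, Group delay, Identifiability conditions, Minimax bounds, Two-channel adaptive feedback canceller
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{H}{earing} instruments and public address systems should reproduce an input signal through a prescribed forward path, although their microphone also picks up their own loudspeaker. The feedback path must therefore be learned and cancelled during operation \cite{fifty}. Until this is done, the loudspeaker signal is distorted.

Learning is difficult because the loudspeaker signal is correlated with the input signal. Remedies include probe noise \cite{probe}, time-varying or non-linear processing \cite{boukis,linhard}, neural networks \cite{voit}, and the prediction error method (PEM), in which an autoregressive (AR) model of the input is estimated together with the feedback path \cite{hellgren,spriet}. Probe noise and decorrelating operations are themselves distortions, so it matters for which forward paths they can be avoided.

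Existing answers take the form of identifiability conditions. For an AR model with $L_A$ coefficients, a forward path delay of $L_A$ samples suffices \cite{spriet}. Roebben, van Waterschoot, Wouters and Moonen \cite{source} showed that, for the two-channel adaptive feedback canceller (2ch-AFC), it suffices that the numerator of the forward path has more than $L_A$ coefficients. Conditions on the controller order are also classical in closed-loop identification \cite{sgl,gevers}. In the simulations of \cite{source}, the order condition is accurate for all-pass filters but optimistic for random finite impulse response (FIR) filters, and the condition number of the 2ch-AFC correlation matrix is proposed as a monitor. This leaves open which property of the forward path controls the condition number, and whether another algorithm could succeed when it is large.

In this paper, both questions are answered for long feedback paths, Gaussian AR inputs, and stable rational forward paths without zeros on the unit circle. Theorem~\ref{th:cond} shows that the condition number stays bounded in the feedback path length $n$ exactly when the \emph{mean group delay} of the forward path is at least $L_A$. Otherwise it is exponentially large or infinite, and the exponent is given by one zero of the forward path.

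Theorem~\ref{th:main}, the main result, shows that the same condition number determines, up to constant factors, the least worst-case distortion of \emph{any} causal algorithm over $T\ge n^3$ samples. At or above the threshold, this distortion is of order $n\log T$. Below it, the distortion is of order $\sqrt T$ until $T$ is exponentially large in $n$. The lower bound allows for probe noise, time variation and non-linear processing. In every regime, it is attained by a block version of the 2ch-AFC with a start-up measurement and a prescribed probe level, which is zero at or above the threshold.

Sections~\ref{sec:model} and~\ref{sec:afc} define the signal model and recall the 2ch-AFC. The group-delay-based condition is derived in Section~\ref{sec:ident}, and the minimax distortion in Section~\ref{sec:minimax}. Section~\ref{sec:disc} discusses common forward paths, and Section~\ref{sec:concl} draws conclusions.

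\section{SIGNAL MODEL}\label{sec:model}
Filters are written as functions of the delay operator $z=q^{-1}$, so that stable poles and minimum-phase zeros lie in $|z|>1$. For a filter $H$, $\|H\|$ is the Euclidean norm of its coefficients and $\|H\|_\infty=\max_{|z|=1}|H(z)|$. The terms of degree below $N$ form $[H]_{<N}$, and the others form $[H]_{\ge N}$. For signals and vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm.

The microphone signal $m$, loudspeaker signal $l$ and input signal $s$ satisfy
\begin{equation}\label{eq:model}
m[k]=Fl[k]+s[k],\qquad s[k]=\frac1D\,w[k],
\end{equation}
with independent standard Gaussian $w[k]$. Fix $L_A\ge2$, $p=L_A-1$ and $M>1$. The unknown pair of real polynomials $(F,D)$ belongs to the class $\Theta_n$ defined by
\begin{equation}\label{eq:class}
\begin{gathered}
\deg F<n,\qquad \|F\|_\infty\le M,\qquad \deg D\le p,\qquad D(0)=1,\\
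1/M\le|D(z)|\le M\quad\text{for }|z|\le1.
\end{gathered}
\end{equation}
As $p$ is fixed, $1/D$ is uniformly bounded on a slightly larger disc. Its coefficients therefore decay exponentially, uniformly over the class.

The forward path $G=G_{\rm N}/G_{\rm D}$ is a known real rational filter in lowest terms. Throughout, $G(0)=0$, $G$ has no poles in $|z|\le1$, and $G$ has no zeros on $|z|=1$. Its gain may exceed the maximum stable gain of the uncancelled loop.

A \emph{device} is any measurable rule that chooses $l[k]$ from $m[1],\dots,m[k-1]$ and from independent auxiliary randomness, all signals being zero for $k\le0$. The rule may depend on $G,L_A,M,n$ and the horizon $T$. The desired loudspeaker signal is $Gs$. With $x=l-Gs$, the distortion and the minimax distortion are
\begin{equation}\label{eq:dist}
\cE_T(F,D)=\sum_{k=1}^T\E\{x[k]^2\},\qquad
\cE^*(n,T)=\inf_{\text{devices}}\ \sup_{(F,D)\in\Theta_n}\cE_T(F,D).
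\end{equation}
A device that knows $F$ has zero distortion.

The positive constants $c$ and $C$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $G$, $L_A$ and $M$ unless stated otherwise. It is always assumed that $n\ge n_0$, where $n_0$ is a sufficiently large constant of this kind.

\section{TWO-CHANNEL ADAPTIVE FEEDBACK CANCELLER}\label{sec:afc}
Consider a fixed canceller $\hat F_0$ with $n$ taps, so that $l=Ge$ with $e=m-\hat F_0l$. Put $\Delta=F-\hat F_0$ and suppose that the loop is stable and in steady state. The 2ch-AFC \cite{spriet,source} minimises the power of $Am+Bl$ over $A(0)=1$, $\deg A\le p$ and $\deg B<n+p$. Its regressor and correlation matrix are
\begin{equation}
\mathbf i[k]=\big[m[k-1]\ \cdots\ m[k-p]\ \ l[k]\ \cdots\ l[k-n-p+1]\big]^\top,\qquad R=\E\{\mathbf i[k]\mathbf i[k]^\top\}.
\end{equation}
If $R$ is invertible, the free coefficients of the minimiser are
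\begin{equation}\label{eq:ls}
-R^{-1}\E\{\mathbf i[k]m[k]\}.
\end{equation}
They correspond to $A=D$ and $B=-DF$, so that $F=-B/A$.

A coefficient vector $\bth$ will be identified with the polynomials $(U,V)$ for which $\bth^\top\mathbf i[k]=Um[k]+Vl[k]$. Thus $U(0)=0$, $\deg U\le p$ and $\deg V<n+p$. Since $e=s/(1-G\Delta)$,
\begin{equation}\label{eq:form}
\bth^\top R\,\bth=\left\|\frac{U+GY}{D(1-G\Delta)}\right\|^2,\qquad Y=V+U\hat F_0,\quad \deg Y<n+p.
\end{equation}
For $F=\hat F_0=0$ and $D=1$, this is $\|U+GY\|^2$. The condition number of $R$ in this reference case is denoted by $\kappa_n=\kappa_n(G)\in[1,\infty]$. It can be computed from $G$, $L_A$ and $n$.

\section{IDENTIFIABILITY}\label{sec:ident}
\subsection{FORWARD PATH REPRESENTATION}
List the zeros of $G$ with multiplicity as $0=|z_1|\le|z_2|\le\cdots$, and put $z_i=\infty$ for $i>\deg G_{\rm N}$. By the argument principle, the mean group delay
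\begin{equation}
\nu=-\frac1{2\pi}\int_0^{2\pi}\frac{d}{d\omega}\arg G(e^{-\mathrm j\omega})\,d\omega
\end{equation}
equals the number of zeros in $|z|<1$. Define
\begin{equation}
\rho=|z_{L_A}|.
\end{equation}
The delay-based condition of \cite{spriet} is $\rho=0$. The invertibility-based condition of \cite{source}, namely $L_{G_{\rm N}}>L_A$ with $L_{G_{\rm N}}=\deg G_{\rm N}+1$, is $\rho<\infty$. The decisive condition will be seen to be $\rho<1$, that is,
\begin{equation}\label{eq:cond}
\boxed{\nu\ge L_A.}
\end{equation}

\subsection{GROUP-DELAY-BASED CONDITION}
\begin{theorem}\label{th:cond}
Let $(F,D)\in\Theta_n$, $\|\hat F_0\|_\infty\le M'$, and $|1-G\Delta|\ge1/M'$ on $|z|\le1$. Constants may also depend on $M'$. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $R$ satisfy $\lambda_i\asymp1$ for $i>L_A-\nu$, and
\begin{equation}\label{eq:exp}
\lim_{n\to\infty}\lambda_i^{1/(2n)}=\frac1{|z_{L_A+1-i}|}\qquad\text{for }1\le i\le L_A-\nu.
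\end{equation}
Moreover, $\kappa(R)\asymp\kappa_n$. Hence $\kappa_n\asymp1$ if $\rho<1$, $\kappa_n=\rho^{2n+o(n)}$ if $1<\rho<\infty$, and $\kappa_n=\infty$ if $\rho=\infty$.
\end{theorem}

\begin{IEEEproof}
The map $(U,V)\mapsto(U,Y)$ and its inverse are bounded uniformly in $n$. The denominator in \eqref{eq:form} is bounded above and below on the unit circle. By the Courant--Fischer theorem, it thus suffices to study the form $\|U+GY\|^2$.

In a first step, the weak directions are isolated. Let $Z=\prod_{i\le\nu}(z-z_i)$, and let $\mathcal U$ be the space of multiples of $Z$ of degree at most $p$. Its dimension is $\max(L_A-\nu,0)$. Write $U=U_0+U_1$ with $U_0\in\mathcal U$ and $\deg U_1<\nu$. Then $U_1$ is the Hermite interpolant of $U+GY$ at $z_1,\dots,z_\nu$. These points lie in the open unit disc, so Cauchy's formula gives $\|U_1\|\lesssim\|U+GY\|$. Hence $\|U+GY\|\asymp\|U_1\|+\|U_0+GY\|$. As $U_0/G$ is analytic on the closed disc and $|G|\asymp1$ on the circle,
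\begin{equation}\label{eq:split}
\|U+GY\|^2\asymp\|U_1\|^2+\big\|Y+[U_0/G]_{<n+p}\big\|^2+\big\|[U_0/G]_{\ge n+p}\big\|^2.
\end{equation}
The change to the coordinates $(U_1,\,Y+[U_0/G]_{<n+p},\,U_0)$ and its inverse are uniformly bounded. The last form in \eqref{eq:split} tends to zero on $\mathcal U$. The $\dim\mathcal U$ smallest eigenvalues of $R$ are therefore comparable to the eigenvalues of that form, and all others are $\asymp1$.

In a second step, the last form is evaluated. By partial fractions, $U_0/G$ is a polynomial of bounded degree plus a function $h$. The latter lies in the span of the functions $(1-z/\zeta)^{-k}$, where $\zeta$ is a finite zero of $G$ outside the disc and $k\ge1$ is at most its multiplicity. The backward shift $Sh=(h-h(0))/z$ acts invertibly on this span. Its eigenvalues are the numbers $1/\zeta$, and its generalised eigenspaces consist of the principal parts at the respective $\zeta$. For large $N$,
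\begin{equation}\label{eq:shift}
\big\|[U_0/G]_{\ge N}\big\|=\|S^Nh\|.
\end{equation}
Complexify $\mathcal U$, which leaves the eigenvalues of the form unchanged. Fix $i\le L_A-\nu$ and put $j=L_A+1-i$.

Suppose that $z_j$ is finite. The polynomials in $\mathcal U$ that vanish at $z_1,\dots,z_{j-1}$, with multiplicity, form an $i$-dimensional space. For these, $h$ has no pole of modulus below $|z_j|$, so $\|S^Nh\|\lesssim N^C|z_j|^{-N}\|U_0\|$. Conversely, the polynomials in $\mathcal U$ of degree below $j$ form a space of codimension $i-1$. No non-zero member vanishes at all of $z_1,\dots,z_j$. On this space, the map from $U_0$ to the principal parts of $h$ at the poles of modulus at most $|z_j|$ is thus injective. The Jordan form of $S$ then gives $\|S^Nh\|\gtrsim N^{-C}|z_j|^{-N}\|U_0\|$. The Courant--Fischer theorem yields \eqref{eq:exp}.

If $z_j=\infty$, the multiples of $G_{\rm N}$ in $\mathcal U$ form a space of dimension at least $i$ on which $h=0$. Hence $\lambda_i=0$.
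\end{IEEEproof}

Since $S$ is invertible and $p$ is fixed, \eqref{eq:split} and \eqref{eq:shift} also show that
\begin{equation}\label{eq:eta}
\min_{U\in\mathcal U,\ \|U\|=1}\big\|[U/G]_{\ge n}\big\|^2\asymp\frac1{\kappa_n(G)}\qquad\text{if }\nu<L_A.
\end{equation}
Below the threshold, a change $U$ of the AR model can thus be imitated almost exactly by a change of the $n$ feedback path taps. This ambiguity belongs to the signal model itself, and it will next be shown to affect every device.

\section{MINIMAX DISTORTION}\label{sec:minimax}
\begin{theorem}\label{th:main}
Under the assumptions of Section~\ref{sec:model}, for all $n\ge n_0$ and $T\ge n^3$,
\begin{equation}\label{eq:main}
\boxed{\cE^*(n,T)\asymp n\log T+K\log\Big(1+\frac T{K^2}\Big),\qquad K=\min(\kappa_n,\sqrt T).}
\end{equation}
In particular, by Theorem~\ref{th:cond},
\begin{equation}
\cE^*(n,T)\asymp
\begin{cases}
n\log T,&\nu\ge L_A,\\
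\sqrt T,&\nu<L_A,\ T\le\kappa_n^2,\\
\kappa_n\log(1+T/\kappa_n^2),&\nu<L_A,\ T>\kappa_n^2.
\end{cases}
\end{equation}
\end{theorem}
The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Related results are compared in Section~\ref{sec:rel}.

\subsection{LOWER BOUND}\label{sec:lower}
A device with small distortion implicitly estimates $F$, while the extra information that it can obtain is limited by that same distortion. This principle, and its combination with the van Trees argument \cite{gill}, are taken from Ziemann and Sandberg \cite{ziemann}. The following version applies on every time scale.

\begin{lemma}\label{lem:vt}
Let $F_u=F_*+\sum_iu_i\Delta_i$ and $D_u=D_*+\sum_iu_iU_i$, with $u\in[-a,a]^d$, be a family in $\Theta_n$, and let $\mu>0$. Suppose that, for all $i$, $u$ and $b\in\mathbb R^d$,
\begin{equation}\label{eq:fam}
\|\Delta_i\|_\infty\lesssim1,\qquad\Big\|\sum_ib_i\Delta_i\Big\|\gtrsim\|b\|,\qquad\|U_i-D_uG\Delta_i\|^2\lesssim\mu.
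\end{equation}
If a device satisfies $\cE_T(F_u,D_u)\le\cE<\infty$ for all $u$, then
\begin{equation}\label{eq:vt}
\cE\ge\frac{cd}{\mu}\log_2\frac T{2t_*},\qquad t_*=C\Big(n+d^2+d\cE+\frac{a^{-2}+\cE}\mu\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Give the $u_i$ independent prior densities $a^{-1}\cos^2(\pi u_i/2a)$. Fix an integer $t\ge t_*/2$ with $2t\le T$, and put $I=(t,2t]$. The \emph{data} are $m[1],\dots,m[2t]$ and the auxiliary randomness. Since $x=l-G(m-F_ul)$, the restriction of $x$ to $I$ is
\begin{equation}
x_I=y+\Psi u,
\end{equation}
where $y$ and $\Psi$ are functions of the data. Column $i$ of $\Psi$ is $G\Delta_il$, restricted to $I$.

In a first step, $\Psi$ is bounded from below. For fixed $u$, write $\Psi=\Psi_0+\Psi_1$, with columns $G^2\Delta_is$ and $G\Delta_ix$ respectively. For $k\in I$ and $\Delta_b=\sum_ib_i\Delta_i$, the variance of $G^2\Delta_bs[k]$ is $\|[G^2\Delta_b/D_u]_{<k}\|^2$. This is $\gtrsim\|b\|^2$, because $|G^2/D_u|\gtrsim1$ on the circle, the coefficients of $G^2/D_u$ decay exponentially, and $k\ge2n$. Thus $\E\{\Psi_0^\top\Psi_0\}$ has smallest eigenvalue $\gtrsim t$.

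Each entry of $\Psi_0^\top\Psi_0$ is a quadratic form of bounded operator norm in $2t$ standard Gaussian variables, and so has variance $O(t)$. Also, $\E\|\Psi_1\|_{\rm F}^2\lesssim d\cE$. By the inequalities of Chebyshev and Markov, for a small $c$ the event
\[
\Omega=\{\lambda_{\min}(\Psi^\top\Psi)\ge ct\}
\]
has probability $1-O((d^2+d\cE)/t)\ge1/2$. This event depends only on the data. On $\Omega$, put $\hat u=-(\Psi^\top\Psi)^{-1}\Psi^\top y$. Projecting $x_I$ onto the range of $\Psi$ gives
\begin{equation}\label{eq:proj}
\|x_I\|^2\ge ct\,1_\Omega\|\hat u-u\|^2.
\end{equation}

In a second step, the information in the data is bounded. By causality, their log-likelihood is $-\frac12\sum_{k\le2t}(D_u(m-F_ul)[k])^2$, up to a term independent of $u$. At the true parameter, its derivative with respect to $u_i$ is $-\sum_kw[k]\chi_i[k]$, where
\[
\chi_i=U_is-D_u\Delta_il=(U_i-D_uG\Delta_i)s-D_u\Delta_ix.
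\]
As $U_i(0)=0$, $\chi_i[k]$ is determined before $w[k]$ is drawn. The derivative therefore has mean zero and variance $\sum_k\E\{\chi_i[k]^2\}\lesssim t\mu+\cE$. The prior has information $\pi^2/a^2$ per coordinate. The gradient $\sigma$, with respect to $u$, of the joint log-density of $u$ and the data thus satisfies
\[
\E\|\sigma\|^2\lesssim d\,(a^{-2}+t\mu+\cE)\lesssim dt\mu.
\]

Finally, integration by parts in $u$ for fixed data gives
\[
\E\{1_\Omega(\hat u-u)^\top\sigma\}=d\,\Prob(\Omega)\ge d/2.
\]
Here integrability follows from \eqref{eq:proj} and the bound on $\sigma$. By the Cauchy--Schwarz inequality, $\E\{1_\Omega\|\hat u-u\|^2\}\gtrsim d/(t\mu)$, so that $\E\|x_I\|^2\gtrsim d/\mu$. Summing over the powers of two $t\in[t_*/2,T/2]$ proves \eqref{eq:vt}.
\end{IEEEproof}

\begin{proposition}\label{prop:local}
Let $\delta>0$, and let $(F_*,D_*)\in\Theta_n$ satisfy $\|F_*\|_\infty\le M/2$ and $1/M<|D_*|<M$ on the closed disc. Constants, including $n_0$, may also depend on $\delta$ and $D_*$. For $T\ge n^3$, every device satisfies
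\begin{equation}
\sup\cE_T(F,D)\gtrsim n\log T+K_*\log(1+T/K_*^2),\qquad K_*=\min(\kappa_n(D_*G),\sqrt T),
\end{equation}
where the supremum is over the pairs in $\Theta_n$ with $\|F-F_*\|_\infty+\|D-D_*\|_\infty\le\delta$.
\end{proposition}

\begin{IEEEproof}
Let $\cE$ denote the supremum, which may be assumed finite. First apply Lemma~\ref{lem:vt} with $d=n$, $\Delta_i=z^{i-1}$, $U_i=0$, $\mu=1$ and $a=c/n$. Either $\cE\ge n\log T$, or $t_*\lesssim n^2\log T\le T^{2/3}\log T$. In both cases $\cE\gtrsim n\log T$. The filters $G$ and $D_*G$ have the same zeros in the closed disc. If $\nu\ge L_A$, then $K_*\asymp1$ and the proof is complete.

Let $\nu<L_A$, so that $K_*\ge n^{3/2}$ by Theorem~\ref{th:cond}. Let $U$ attain the minimum in \eqref{eq:eta} for the filter $D_*G$. Take $d=1$, $U_1=U$ and
\[
\Delta_1=[U/(D_*G)]_{<n},\qquad \mu=a^2=1/K',\qquad K'=K_*/C_2,
\]
with a constant $C_2\ge1$ chosen below. For large $n$, this family lies in the required neighbourhood and meets the first two conditions in \eqref{eq:fam}. The third follows from
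\[
U-D_uG\Delta_1=D_*G\,[U/(D_*G)]_{\ge n}-u\,UG\Delta_1,
\]
whose squared norm is $\lesssim1/K_*+a^2\le2\mu$. The constants in \eqref{eq:fam} do not depend on $C_2$.

Put $\beta=\cE/K'$. For large $n$, $K'^2\ge n$, so $t_*\le C_1K'^2(1+\beta)$ with $C_1\ge1$ independent of $C_2$. With $C_2^2=4C_1$, \eqref{eq:vt} gives
\[
\beta/c+\log_2(1+\beta)\ge\log_2(2T/K_*^2)\ge\log_2(1+T/K_*^2).
\]
Hence $\cE=\beta K'\gtrsim K_*\log(1+T/K_*^2)$.
\end{IEEEproof}

The choice $F_*=0$, $D_*=1$ gives the lower bound in \eqref{eq:main}. The proposition also shows that the obstruction is not confined to nearly white inputs: if $\nu<L_A$, then $\kappa_n(D_*G)$ grows at least exponentially for every admissible $D_*$.

\subsection{UPPER BOUND}\label{sec:upper}
\subsubsection{THE DEVICE}
Put $\gamma=1/(8\|G\|_\infty)$ and $J=2\lceil C_0\log T\rceil$, with a large constant $C_0$. Let $t_j=2^jnJ$, and note that $t_0\le T$ for large $n$. Block $j\ge0$ is $I_j=(t_j,2t_j]$. Define
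\begin{equation}\label{eq:sched}
K_j=\min\big(\kappa_n,\sqrt{t_j},\,t_j/n\big),\qquad\varepsilon_j^2=1/K_j-1/\kappa_n\in[0,1].
\end{equation}
The device operates as follows.
\begin{itemize}
\item \emph{Start-up.} On $[1,t_0]$ it emits the signal $l^0$, consisting of $J$ pulses of height $\sqrt n$ at the times $1,n+1,\dots,(J-1)n+1$. The average of the $J$ responses, divided by $\sqrt n$, is called $F_{\rm c}$. Let $\mathcal C$ be the convex set of $n$-tap filters $F'$ with $\|F'-F_{\rm c}\|_\infty\le\gamma$, and put $\hat F^{(0)}=F_{\rm c}$.
\item \emph{Cancellation.} The output is $l=l^0+G(e+\varepsilon r)$, where $r$ is independent standard Gaussian white noise. On $I_j$, $e=m-\hat F^{(j)}l$ and $\varepsilon=\varepsilon_j$. During start-up, $e=\varepsilon=0$.
\item \emph{Update.} At time $2t_j$, the solution \eqref{eq:ls} is computed from sample averages over the second half of $I_j$, with a pseudo-inverse if necessary. For the resulting $(\hat A,\hat B)$, the filter $\hat F^{(j+1)}$ is the Euclidean projection of $[-\hat B/\hat A]_{<n}$ onto $\mathcal C$.
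\item \emph{Guard.} If the next sample would raise the total emitted energy above $T^2$, the device is muted permanently.
\end{itemize}
If $\nu\ge L_A$, then $K_j=\kappa_n$ for large $n$, so no probe noise is used. The guard is ignored until the last step of the analysis.

\subsubsection{STABILITY}
By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree $N$ is at most twice its maximum on a uniform grid of $O(N)$ points. At each frequency, the real and imaginary parts of $F_{\rm c}-F$ are centred Gaussian variables with variance at most $M^2/J$. A union bound shows that $\Omega_0=\{F\in\mathcal C\}$ has probability at least $1-T^{-2}$ for large $C_0$.

Put $\Delta^{(j)}=F-\hat F^{(j)}$. Let $\mathcal D$ be the causal operator that applies $\Delta^{(j)}$ on $I_j$ and has zero output during start-up. On $\Omega_0$, $\|\Delta^{(j)}\|_\infty\le2\gamma$. The output of $\mathcal D$ on a block uses only the input on that block and the preceding interval, so $\|\mathcal D\|\le2\sqrt2\gamma$ and $\|G\mathcal D\|<1/2$. Furthermore,
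\[
x=l^0-G(1_{[1,t_0]}s)+G\mathcal DGs+G(\varepsilon r)+G\mathcal Dx.
\]
On $\Omega_0$, with norms taken over $[1,T]$, it follows that
\begin{equation}\label{eq:gain}
\|x\|\lesssim\sqrt{t_0}+\|1_{[1,t_0]}s\|+\|\mathcal DGs\|+\|\varepsilon r\|,\qquad\|l\|\lesssim\sqrt T+\|w\|+\|r\|.
\end{equation}

\subsubsection{ESTIMATION ERROR}
Two standard facts about a standard Gaussian vector $\xi$ are used. The first is the Hanson--Wright inequality \cite{hw},
\[
\Prob\big(|\xi^\top H\xi-\operatorname{tr}H|>\delta\big)\le2\exp\big(-c\min(\delta^2/\|H\|_{\rm F}^2,\ \delta/\|H\|)\big).
\]
The second is that $\E\{P^4\}\le C(\E\{P^2\})^2$, with an absolute constant, for every polynomial $P(\xi)$ of degree at most two \cite[Ch.~5]{janson}. The next lemma uses the usual reduction of a Toeplitz matrix to its symbol, as in \cite{meckes}.

\begin{lemma}\label{lem:conc}
Let $v_1,v_2$ be independent centred stationary Gaussian processes with spectral densities $O(1)$. Let $\Gamma$ be the covariance of the vector $\mathbf v[k]$ of their $N$ latest samples, and let $\hat\Gamma$ be the average of $\mathbf v[k]\mathbf v[k]^\top$ over $t$ consecutive times. For each $\delta>0$ there is a $C_\delta$ such that $\Prob(\|\hat\Gamma-\Gamma\|>\delta)\le1/T$ whenever $C_\delta N\log T\le t\le T$.
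\end{lemma}

\begin{IEEEproof}
Set both processes to zero outside the $t+N-1$ samples that occur in $\hat\Gamma$, and extend the sum defining $\hat\Gamma$ to all $k$. This adds $2(N-1)$ edge terms and gives a block Toeplitz matrix $\tilde\Gamma=\hat\Gamma+\Gamma_{\rm e}$. The entries of its symbol are
\[
\frac1t\sum_{|k-k'|<N}v_a[k]v_b[k']e^{\mathrm j\omega(k-k')},\qquad a,b\in\{1,2\}.
\]
Their real and imaginary parts are Gaussian quadratic forms with $\|H\|+\|H\|_{\rm F}^2\lesssim N/t$. The norm of a block Toeplitz matrix is at most the maximum norm of its symbol. The Hanson--Wright inequality on a grid of $O(N)$ frequencies therefore gives $\|\tilde\Gamma-\E\tilde\Gamma\|\le\delta/2$ with probability at least $1-T^{-2}$.

The edge vectors at either end form parts of the convolution matrices of the first or last $N-1$ samples. The Fourier transforms of these samples have variance $O(N)$. By the same grid argument, their squared maximum is $O(N\log T)$ with probability at least $1-T^{-2}$, and then $\|\Gamma_{\rm e}\|\lesssim N\log T/t$. Each edge vector has bounded covariance, so $\|\E\Gamma_{\rm e}\|\lesssim N/t$. The claim follows for large $C_\delta$.
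\end{IEEEproof}

\begin{lemma}\label{lem:est}
If $2t_j\le T$, then $\E\{1_{\Omega_0}\|\Delta^{(j+1)}\|^2\}\lesssim(n+K_j)/t_j$.
\end{lemma}

\begin{IEEEproof}
Work on $\Omega_0$. Write $\Delta=\Delta^{(j)}$, $\varepsilon=\varepsilon_j$, $t=t_j/2$ and $Q=G_{\rm D}(1-G\Delta)$. Since $\|\Delta^{(j+1)}\|\le2\gamma$, events of probability $O(1/T)$ may be discarded.

\emph{Step 1: reduction to the least squares error.} Let $\tilde\bth=(U,V)$ be this error, so that $\hat A=D+U$ and $\hat B=-DF+V$. Then
\[
F+\hat B/\hat A=(V+UF)/\hat A.
\]
If $\|U\|_\infty\le1/(2M)$, the right-hand side has norm $O(\|\tilde\bth\|)$, and neither truncation nor projection increases the error. Otherwise $\|\tilde\bth\|\gtrsim1$. In both cases, $\|\Delta^{(j+1)}\|\lesssim\|\tilde\bth\|$.

\emph{Step 2: the stationary loop.} Condition on the past up to $t_j$, which fixes $\Delta$. In Steps 2 and 3, replace the signals by the stationary solution of
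\begin{equation}\label{eq:frozen}
Ds=w,\qquad Ql=G_{\rm N}(s+\varepsilon r),\qquad m=Fl+s,
\end{equation}
driven by the actual $w,r$ after $t_j$ and by independent copies up to $t_j$. With $X=V+UF$ and $G_{\rm c}=G/(1-G\Delta)$, its correlation matrix $R_\varepsilon$ satisfies, for any $\bth=(U,V)$,
\[
\bth^\top R_\varepsilon\bth=\|(U+XG_{\rm c})/D\|^2+\varepsilon^2\|XG_{\rm c}\|^2\gtrsim\varepsilon^2\|\bth\|^2.
\]
The first term is \eqref{eq:form}, to which Theorem~\ref{th:cond} applies. As $\nu\ge1$, the eigenvalues of $R_\varepsilon$ obey
\begin{equation}\label{eq:eig}
\lambda_1\gtrsim1/\kappa_n+\varepsilon^2=1/K_j,\qquad\lambda_a\gtrsim1\quad\text{for }a>p.
\end{equation}

The processes $v_1=w/(DQ)$ and $v_2=r/Q$ have spectral densities $\asymp1$. Since $s=Qv_1$ and $l=G_{\rm N}(v_1+\varepsilon v_2)$, the regressor is a linear function of $\mathbf v[k]$ for some $N=O(n)$. Let $\psi_a[k]$ be its coordinates in an orthonormal eigenbasis of $R_\varepsilon$, scaled to unit variance. Then $\psi[k]=L\mathbf v[k]$ with $L\Gamma L^\top=\mathrm I$, so $\|L\|\lesssim1$. With sums over the $t$ times used in the update, put
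\[
\Xi=\frac1t\sum_k\psi[k]\psi[k]^\top-\mathrm I,\qquad\zeta=\frac1t\sum_k\psi[k]w[k].
\]
By Lemma~\ref{lem:conc}, for large $C_0$ the event $\Omega_1=\{\|\Xi\|\le1/2\}$ has probability at least $1-1/T$. On $\Omega_1$, the error has the coordinates
\begin{equation}\label{eq:coord}
\tilde\theta_a=-\lambda_a^{-1/2}\big[(\mathrm I+\Xi)^{-1}\zeta\big]_a.
\end{equation}

\emph{Step 3: strong and weak directions.} The terms of $\zeta_a$ are martingale differences, so $\E\{\zeta_a^2\}=1/t$ and $\E\|\zeta\|^2\lesssim n/t$. By \eqref{eq:eig}, the coordinates $a>p$ contribute $O(n/t)$ to $\E\{1_{\Omega_1}\|\tilde\bth\|^2\}$.

For $a\le p$, let $\Xi_a$ denote row $a$ of $\Xi$. The identity $(\mathrm I+\Xi)^{-1}=\mathrm I-\Xi(\mathrm I+\Xi)^{-1}$ and \eqref{eq:coord} give, on $\Omega_1$,
\[
\tilde\theta_a^2\lesssim K_j\big(\zeta_a^2+\|\Xi_a\|^2\|\zeta\|^2\big).
\]
Let $\Sigma_b$ be the $t\times t$ covariance matrix of the samples of $\psi_b$. The variance formula for Gaussian quadratic forms gives $\E\{\Xi_{ab}^2\}\le2\operatorname{tr}(\Sigma_a\Sigma_b)/t^2$. The spectral densities of all the $\psi_b$ sum to at most $\|L\|^2$ times the trace of the spectral density matrix of $\mathbf v$, which is $O(n)$. Hence $\|\sum_b\Sigma_b\|\lesssim n$. Since $\operatorname{tr}\Sigma_a=t$, it follows that $\E\|\Xi_a\|^2\lesssim n/t$.

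The entries of $\Xi$ and $\zeta$ are Gaussian polynomials of degree two. The fourth-moment bound and the Cauchy--Schwarz inequality, applied term by term, yield $\E\{\|\Xi_a\|^2\|\zeta\|^2\}\lesssim n^2/t^2$. Using $K_j\le2t/n$,
\begin{equation}
\E\{1_{\Omega_1}\|\tilde\bth\|^2\}\lesssim\frac nt+K_j\Big(\frac1t+\frac{n^2}{t^2}\Big)\lesssim\frac{n+K_j}t.
\end{equation}

\emph{Step 4: transients.} The actual signals also satisfy \eqref{eq:frozen} on $I_j$, except for its first $O(1)$ samples. After the first $O(n)$ samples of $I_j$, the difference $y$ between the actual and stationary versions of $s$, $l$ or $m$ therefore satisfies $DQy=0$.

On $|z|\le1+1/(2n)$ one has $|\Delta(z)|\le2\gamma e^{1/2}$, and hence $|G\Delta|\le1/2$ for large $n$. Thus $1/(DQ)$ is analytic and $O(1)$ on this disc, and its coefficient of degree $i$ is $O(e^{-ci/n})$. By \eqref{eq:gain} and Markov's inequality, outside an event of probability $O(1/T)$, all actual and stationary signals have norm at most $T$ on $[1,2t_j]$. The samples used in the update lie at least $nJ/4$ steps after the start of the homogeneous recursion. On these samples, $|y[k]|\lesssim\sqrt n\,Te^{-cJ}\le T^{-20}$ for large $C_0$.

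The two versions of the sample correlation matrix and vector then differ by $O(T^{-18})$ in norm. On $\Omega_1$, the stationary sample matrix has an inverse of norm $O(K_j)=O(\sqrt T)$, and the sample vector has norm $O(T^3)$. The two least squares solutions therefore differ by $O(1/T)$. Together with Steps 1 and 3, this proves the lemma.
\end{IEEEproof}

\subsubsection{TOTAL DISTORTION}
To bound $\mathcal DGs$ on $I_j$, split $Gs$ into the part driven by $w[k]$ with $k>t_j$ and the remainder. The first part is independent of $\Delta^{(j)}$ and $\Omega_0$. The remainder has expected energy $O(n)$ on $(t_j-n,\infty)$, and $\|\Delta^{(j)}\|_\infty\le2\gamma$ on $\Omega_0$. Consequently,
\[
\E\{1_{\Omega_0}\|1_{I_j}\mathcal DGs\|^2\}\lesssim n+t_j\,\E\{1_{\Omega_0}\|\Delta^{(j)}\|^2\}.
\]
This is $O(n\log T)$ for $j=0$, and $O(n+K_{j-1})$ for $j\ge1$ by Lemma~\ref{lem:est}. Checking the three cases in \eqref{eq:sched} shows that the expected probe energy satisfies $t_j\varepsilon_j^2\le n+K_j$. Hence \eqref{eq:gain} gives
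\begin{equation}
\E\{1_{\Omega_0}\|x\|^2\}\lesssim n\log T+\sum_{j:\,t_j<T}\min(K,\sqrt{t_j})\lesssim n\log T+K\log(1+T/K^2).
\end{equation}

It remains to include the guard. By \eqref{eq:gain}, $\E\{1_{\Omega_0}\|l\|^4\}\lesssim T^2$. The event that $\Omega_0$ fails or that the guard acts thus has probability $O(T^{-2})$. On this event, the guarded device has $\|x\|^2\le2T^2+2\|Gs\|^2$. As $\E\|Gs\|^4\lesssim T^2$, the Cauchy--Schwarz inequality bounds the contribution of this event by $O(1)$. This completes the proof of Theorem~\ref{th:main}.\hfill$\blacksquare$

\subsection{RELATION TO EXISTING RESULTS}\label{sec:rel}
The conditions in \cite{spriet,source,sgl,gevers} concern uniqueness at a fixed model size. Theorem~\ref{th:cond} agrees with them. It shows in addition that, when $1<\rho<\infty$, uniqueness rests on exponentially small eigenvalues. The relation between a winding number and a number of small singular values is known for finite Toeplitz matrices as the splitting phenomenon \cite{roch,bg}. Theorem~\ref{th:cond} is a counterpart for the closed-loop matrix $R$.

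The distortion \eqref{eq:dist} is a regret in the sense of adaptive control. For linear quadratic control, both polylogarithmic and square-root regimes are known \cite{cassel,simchowitz,ziemann}. Geometrically growing blocks and decaying probe noise are standard there, and the guard follows the abort rule of \cite{cassel}. Exponential dependence on the dimension, caused by poor controllability, is shown in \cite{tsiamis}. Theorem~\ref{th:main} gives matching bounds for feedback cancellation jointly in $n$ and $T$, including the logarithmic factors and the transition between the regimes. Its exponential term arises although all gains, and the stability margin of the ideal loop, are bounded uniformly in $n$.

\section{DISCUSSION}\label{sec:disc}
\subsection{ALL-PASS AND MINIMUM-PHASE FORWARD PATHS}
All finite zeros of a stable all-pass filter lie in $|z|<1$, so $\nu=L_{G_{\rm N}}-1$. Condition \eqref{eq:cond} then coincides with $L_{G_{\rm N}}>L_A$, which is where \cite{source} observes the transition for all-pass filters.

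For a delay of $\alpha$ samples followed by a minimum-phase filter, $\nu=\alpha$. The delay-based condition $\alpha\ge L_A$ is then necessary for a distortion of order $n\log T$, however large the fixed filter order is.

For example, with $0<a<1$, the filters $z(a+z^p)$ and $z(1+az^p)$ have the same magnitude response, leading delay and order, and both satisfy $L_{G_{\rm N}}>L_A$. The first has $\nu=L_A$ and minimax distortion of order $n\log T$. The second has $\nu=1$ and $\rho=a^{-1/p}$. Its minimax distortion is of order $\sqrt T$ from $T=n^3$ up to $T=a^{-4n/p+o(n)}$.

\subsection{FINITE IMPULSE RESPONSE FORWARD PATHS}
The random FIR filters of \cite{source} consist, up to a gain, of $\alpha$ zeros followed by independent Gaussian coefficients. Almost surely they have no zero on the unit circle. Reversing the random coefficients preserves their distribution and exchanges the corresponding zeros inside and outside the disc. Thus $\nu$ is distributed symmetrically about $(L_{G_{\rm N}}+\alpha-1)/2$, and \eqref{eq:cond} fails with probability at least $1/2$ whenever
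\begin{equation}
L_{G_{\rm N}}\le2L_A-\alpha.
\end{equation}
This is consistent with the later and more gradual transition reported for these filters, and with its dependence on $\alpha$.

In \cite{source}, this behaviour is related to the power in the coefficients beyond the first $L_A$. For long feedback paths, that quantity does not decide the regime. For large $N$, the filter $z(1+z/2)^N$ has almost all of its power in those coefficients, but it has $\nu=1$.

\subsection{SCOPE}
The results concern large $n$ with $G$, $L_A$ and $M$ fixed, and the constants have not been evaluated. Forward paths with zeros on the unit circle are not covered. The feedback path and the AR model are constant in time. The lower bound extends to the worst case over any larger class, but it does not exclude that a particular non-stationary input is easier. Finally, \eqref{eq:dist} measures waveform error, so it penalises operations such as small frequency shifts more heavily than a listener may.

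\section{CONCLUSION}\label{sec:concl}
In this paper, the minimax distortion of single-channel feedback cancellation has been determined up to constants for Gaussian AR inputs, long feedback paths, horizons $T\ge n^3$, and stable rational forward paths without zeros on the unit circle. It is governed by the condition number of the 2ch-AFC correlation matrix, which thereby limits every causal algorithm. This condition number stays bounded exactly when the mean group delay of the forward path is at least $L_A$. The pure delay required by the classical condition can thus be replaced by all-pass dispersion, whereas lowering the mean group delay below $L_A$ costs a distortion of order $\sqrt T$ over exponentially long horizons.

\end{document}
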